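\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[hmargin=1in,top=1in,bottom=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Beta}{\operatorname{Beta}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Th}{Theorem}[section]
\newtheorem{proposition}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[Th]{Remark}

\subjclass[2020]{60B20, 62H20, 60E15}
\keywords{Spearman correlation matrices, scale mixtures, inverse spectral problem, convex order}
\title[The Inverse Problem for Spearman Spectra]{The inverse spectral problem for Spearman correlation matrices under scale-mixture dependence}
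\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which limiting spectra a high-dimensional Spearman correlation matrix can have for scale-mixture data $x_t=\sigma_t\xi_t$, and what the spectrum reveals about the data. Bouchaud, Bousseyroux, Espana and Smerlak showed that the limit is a generalized Mar\v{c}enko--Pastur law whose weight measure depends nonlinearly on the laws of $\sigma$ and $\xi$. For Gaussian directions, we prove that this correspondence is a homeomorphism from all laws of $\sigma$, taken up to scale, onto the weight measures of mean one whose Lorenz curve lies strictly above $u^3$. The law of the volatility can therefore be recovered, up to scale and without moment assumptions, from the eigenvalues of a matrix of ranks. We characterize the atomless directional laws for which this recovery is possible, and we find the exact set of limiting spectra, both for arbitrary scale mixtures and for arbitrary conditionally i.i.d.\ data. As an application, we solve the beta-copula problem of the above authors: the model with parameter $\alpha$ exists if and only if $\alpha\ge1/2$. For $\alpha>1/2$ it is realized by a unique Gaussian scale mixture, whose tail index is $2\alpha$.
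\end{abstract}
\maketitle

\section{Introduction}

A basic task in high-dimensional statistics is to recover properties of a population from the eigenvalues of a sample matrix. When the dimension $N$ is comparable to the sample size $T$, the spectrum of a sample covariance matrix is a deterministic distortion of the population spectrum \cite{MP,SB}, and this distortion can be inverted \cite{ElKaroui}. The same holds for a scale mixture $x_t=\sigma_t\xi_t$ with finite-variance directions. There the covariance spectrum is a generalized Mar\v{c}enko--Pastur law whose weight measure is, up to scale, the law of $\sigma^2$; see \cite{BBP} for the Student case.

For Spearman's rank correlation matrix, the work we know of concerns the direct problem. The limiting spectral distribution (LSD) was found in \cite{BaiZhou} for independent coordinates and in \cite{WuWang} for a class of dependent ones. Recently, Bouchaud, Bousseyroux, Espana and Smerlak \cite{BBES} treated scale mixtures. They obtained a generalized Mar\v{c}enko--Pastur law whose weight measure $\mu_s$ is the law of an effective rank variance $s(\sigma)\in[0,3]$, and they extended this result to latent-variable models. They computed $\mu_s$ for Rademacher directions and fitted it numerically for Student data. They also asked whether the laws $\Beta(\alpha,2\alpha)$ used in these fits arise exactly from a scale mixture for a range of $\alpha$, the only known case being $\alpha=1/2$.

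Here we consider the inverse problem. \emph{Which spectra can occur, and does the spectrum determine the law of the volatility $\sigma$?} The difficulty is that the function $s$ itself depends on the unknown law of $\sigma$, because each observation is ranked against the others. Information can be lost completely: for Rademacher directions, all continuous laws of $\sigma$ give the same spectrum \cite[Proposition 3.1]{BBES}.

We answer both questions. Theorem \ref{thm:range} gives the exact set of limiting spectra of scale mixtures. The Lorenz curve of $\mu_s$ must lie above the cubic $u^3$ and, unless it equals the cubic, it can touch it only transversally; there is no other constraint. Theorem \ref{thm:rigid} shows that, for a given atomless law of $\xi$, the spectrum determines the law of $\sigma$ up to scale if and only if the ratio of two independent copies of $|\xi|$ has full support. This covers Gaussian directions, and the inverse map is then continuous. Theorem \ref{thm:latent} gives the exact set of limiting spectra for the latent-variable model. The beta-copula problem follows as a special case, and we show where the tail index of the data appears in the compactly supported spectrum.

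The starting point is that $s(y)/3$ is the probability that an observation with volatility $y$ exceeds two independent observations in absolute value. This relates the problem to work on contests and discrete choice, from which we borrow several ideas. The Lorenz inequality is Border's condition for symmetric auctions with three bidders \cite{Border,KMS}. With finitely many players, the inversion of winning probabilities is classical, both for tournaments \cite{Joe,AK} and for random utility models \cite{HM,NT}; see also \cite{Cotton}. Our Lemma \ref{lem:finite} is a version of that convexity argument, and our uniqueness proof is close in spirit to the substitution argument of \cite{BGH}. The nearest continuum result we know of is \cite[Theorem 1.1]{CDS}, for the logistic model of graphs with prescribed degrees, where the degrees are kept away from their extreme values. Here the noise law is general and the parameters need be neither bounded nor integrable, and we also decide which boundary cases are attained.

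Section \ref{sec:model} recalls the model and states the first two theorems. Section \ref{sec:examples} applies them to two-regime models, heavy-tailed data and beta-copulas. Section \ref{sec:latent} treats the latent-variable model. The three theorems are proved in Section \ref{sec:proofs}. The other proofs, and the standard results that we quote, are collected in the Appendix.

\section{Scale-Mixture Model and Main Results}\label{sec:model}

\subsection{Scale-Mixture Model}

A \emph{scale mixture} is a pair of independent random variables $(\sigma,\xi)$ such that $\sigma>0$, $\xi$ is symmetric about $0$, and the distribution function $F$ of $\sigma\xi$ is continuous. The last condition forces $\P(\xi=0)=0$, and it holds automatically when $\xi$ is atomless. The data are
$$
x_{t,n}=\sigma_t\,\xi_{t,n},\qquad 1\le t\le T,\quad 1\le n\le N,
$$
where the $\sigma_t$ and $\xi_{t,n}$ are mutually independent copies of $\sigma$ and $\xi$. If $r_{n,t}$ is the rank of $x_{t,n}$ among $x_{1,n},\dots,x_{T,n}$, the Spearman matrix is
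$$
R_N=ZZ^\top,\qquad Z_{n,t}=\frac{r_{n,t}-(T+1)/2}{\sqrt{T(T^2-1)/12}}.
$$
We write $F^{R_N}$ for its empirical spectral distribution and $\Rightarrow$ for weak convergence. Throughout, $N/T\to q\in(0,\infty)$, with $q$ fixed.

For a probability measure $\mu$ on $[0,3]$, let $F_{q,\mu}$ be the generalized Mar\v{c}enko--Pastur law, whose Stieltjes transform $m(z)=\int(z-x)^{-1}dF_{q,\mu}(x)$ solves
$$
z=\frac1{m(z)}+\int\frac{x}{1-qxm(z)}\,d\mu(x),\qquad \operatorname{Im}z>0 .
$$
Set
$$
g(x)=\sqrt3\,(2F(x)-1),\qquad s(y)=\E[g(y\xi)^2],\qquad \mu_s=\Law(s(\sigma)).
$$
By \cite[Theorem 2.3]{BBES}, if $s(\sigma)>0$ almost surely, then
\begin{equation}\label{eq:direct}
F^{R_N}\Rightarrow F_{q,\mu_s}\qquad\text{almost surely}.
\end{equation}
The positivity hypothesis always holds; see Remark \ref{rmk:closure}.

The law $F_{q,\mu}$ is supported in $[0,3(1+\sqrt q)^2]$, and its free cumulants are
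\begin{equation}\label{eq:cumulants}
\kappa_k=q^{k-1}\int x^k\,d\mu(x),\qquad k\ge1 .
\end{equation}
Hence $\mu\mapsto F_{q,\mu}$ is continuous and injective on a compact space, and is a homeomorphism onto its image. Describing the limiting spectra thus amounts to describing the measures $\mu_s$.

\subsection{Lorenz Curves and Contact Points}

Let $Q_\mu:(0,1)\to[0,3]$ be the quantile function of $\mu$, and let
$$
\Lambda_\mu(u)=\int_0^uQ_\mu(v)\,dv
$$
be its Lorenz curve. This function is convex, and $\mu_n\Rightarrow\mu$ if and only if $\Lambda_{\mu_n}\to\Lambda_\mu$ pointwise. Let $\mu_*$ be the law of $3U^2$, with $U$ uniform on $(0,1)$. It is the weight measure of the binary-spin model of \cite{BBES}, and $\Lambda_{\mu_*}(u)=u^3$. Define
$$
\M=\{\mu:\ \Lambda_\mu(1)=1\ \text{ and }\ \Lambda_\mu(u)\ge u^3\text{ for all }u\in[0,1]\}.
$$
A \emph{contact point} of $\mu\in\M$ is a point $u\in(0,1)$ with $\Lambda_\mu(u)=u^3$. At such a point $Q_\mu(u-)\le3u^2\le Q_\mu(u+)$. We call it \emph{transversal} if
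$$
Q_\mu(u-)<3u^2<Q_\mu(u+).
$$
Finally, we define $\M_0\subset\M_1\subset\M$ by
\begin{align*}
\M_0&=\{\mu\in\M:\ \mu\text{ has no contact point}\},\\
\M_1&=\{\mu\in\M:\ \text{every contact point of $\mu$ is transversal}\}.
\end{align*}

\subsection{Main Theorems}

\begin{Th}\label{thm:range}
The limiting spectral distributions of Spearman matrices of scale mixtures are exactly the laws $F_{q,\mu}$ with $\mu\in\M_1\cup\{\mu_*\}$. One has $\mu_s=\mu_*$ if and only if $|\xi|$ is constant. Moreover, fix an atomless symmetric law for $\xi$ and let the law of $\sigma$ vary. Then $\mu_s$ ranges exactly over $\M_0$ if $\log|\xi|$ is unbounded, and exactly over $\M_1$ if $\log|\xi|$ is bounded.
\end{Th}

\begin{rmk}\label{rmk:closure}
If $\mu\in\M$, then $\Lambda_\mu>0$ on $(0,1]$, so $\mu(\{0\})=0$. Thus \eqref{eq:direct} holds for every scale mixture. The set $\M$ is closed, and it is the closure of $\M_0$, since replacing $Q_\mu$ by $(1-\eps)Q_\mu+\eps$ removes all contact points. The set of attainable spectra is not closed. For instance, the measure with $Q_\mu=1/4$ on $(0,1/2]$ and $Q_\mu(u)=3u^2$ on $(1/2,1)$ lies in $\M$ and comes from no scale mixture.
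\end{rmk}

Ranks do not change when $\sigma$ is multiplied by a constant. To remove this freedom, let $\V$ be the set of laws on $(0,\infty)$ with $\E[\sigma/(1+\sigma)]=1/2$, endowed with the topology of weak convergence. Every law on $(0,\infty)$ has exactly one rescaling in $\V$.

\begin{Th}\label{thm:rigid}
Fix an atomless symmetric law for $\xi$, and let $\xi'$ be an independent copy of $\xi$. The map
$$
\mathcal S:\ \Law(\sigma)\in\V\ \longmapsto\ F_{q,\mu_s}
$$
is injective if and only if
\begin{equation}\label{eq:support}
\text{the support of }\log|\xi/\xi'|\text{ is }\R .
\end{equation}
In that case $\mathcal S$ is a homeomorphism from $\V$ onto $\{F_{q,\mu}:\mu\in\M_0\}$.
\end{Th}

\begin{rmk}
Condition \eqref{eq:support} holds whenever the support of $\xi$ contains a neighborhood of $0$, as for Gaussian, Student, Laplace or uniform directions. Within this class the image of $\mathcal S$ does not depend on $\xi$. So the spectrum determines the volatility once the directional law is given, but it cannot be used to test the directional law. Every Student spectrum, for example, is also the spectrum of a scale mixture of uniform variables.
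\end{rmk}

\begin{cor}\label{cor:estimator}
Suppose that the law of $\xi$ is known, atomless, and satisfies \eqref{eq:support}. There is an estimator $\widehat\pi_T\in\V$, depending on the data only through the eigenvalues of $R_N$, such that $\widehat\pi_T\Rightarrow\Law(\sigma)$ almost surely whenever $\Law(\sigma)\in\V$.
\end{cor}

We do not obtain a rate for this estimator, which has to invert $\mu\mapsto F_{q,\mu}$. The second step, from $\mu_s$ to the volatility, is Lipschitz on bounded sets. Let $\mathcal W_2$ denote the quadratic Wasserstein distance.

\begin{proposition}\label{prop:stability}
Let $\xi$ be Gaussian. Let $\sigma,\sigma'$ take values in $[e^{-K},e^K]$, with $\E\log\sigma=\E\log\sigma'$, and let $\mu_s,\mu_s'$ be their weight measures. Then, for a constant $C_K$ depending only on $K$,
$$
\mathcal W_2\bigl(\Law(\log\sigma),\Law(\log\sigma')\bigr)\le C_K\,\mathcal W_2(\mu_s,\mu_s').
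$$
\end{proposition}

\begin{proof}
Both statements are proved in Appendix \ref{app:estimator}.
\end{proof}

\section{Solvable Models and Heavy Tails}\label{sec:examples}

\subsection{Two-regime model}

Let $\mu=p\delta_{y_1}+(1-p)\delta_{y_2}$ have mean one, with $0<p<1$ and $y_1<y_2$. Its Lorenz curve is piecewise linear, with a corner at $(p,py_1)$. Since $u^3$ is strictly convex, $\mu\in\M$ if and only if $y_1\ge p^2$, and $\mu\in\M_0$ if and only if $y_1>p^2$. If $y_1=p^2$, then $y_2=1+p+p^2$ and the contact at $p$ is transversal. Thus $F_{q,\mu}$ comes from a scale mixture exactly when $y_1\ge p^2$, and from a Gaussian scale mixture exactly when $y_1>p^2$.

\subsection{Gaussian directions with application to Student data}

By Theorem \ref{thm:rigid}, the tails of $\sigma$ must be visible in the spectrum, although the latter has compact support. The next result locates them. We write $f\simeq h$ when $f/h$ tends to a finite positive limit, and $\kappa_k$ for the free cumulants of $F_{q,\mu_s}$.

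\begin{proposition}\label{prop:tails}
Let $\xi$ be standard Gaussian.
\begin{enumerate}
\item[(a)] For $p\ge1$, $\E[\sigma^p]<\infty$ if and only if $\int(3-x)^{-p}d\mu_s(x)<\infty$, and $\E[\sigma^{-p}]<\infty$ if and only if $\int x^{-p/2}d\mu_s(x)<\infty$.
\item[(b)] For $\nu>1$, as $y\to\infty$, $\eps\downarrow0$ and $k\to\infty$,
\begin{align*}
\P(\sigma>y)\simeq y^{-\nu}&\iff\mu_s((3-\eps,3])\simeq\eps^{\nu}\iff\kappa_k\simeq(3q)^kk^{-\nu},\\
\P(1/\sigma>y)\simeq y^{-\nu}&\iff\mu_s([0,\eps))\simeq\eps^{\nu/2}.
\end{align*}
\item[(c)] If $\P(\sigma>y)\simeq y^{-\nu}$ with $0<\nu<1$, then
$\displaystyle\kappa_k\sim\frac{\cos(\pi\nu/2)}{2qk}\,(3q)^k$.
\end{enumerate}
\end{proposition}

\begin{cor}\label{cor:edge}
Let $\xi$ be standard Gaussian and $\P(\sigma>y)\simeq y^{-\nu}$ with $\nu>2$, as for Student data with $\nu>2$ degrees of freedom. Then $q_c=\int x^2(3-x)^{-2}d\mu_s(x)$ is finite. For $q>q_c$, the right edge of $F_{q,\mu_s}$ is
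$$
\lambda_+=3q+\int\frac{3x}{3-x}\,d\mu_s(x),
\qquad\text{and}\qquad
F_{q,\mu_s}\bigl((\lambda_+-\eps,\lambda_+]\bigr)\simeq\eps^\nu .
$$
\end{cor}

\begin{rmk}
For $q>q_c$, the tail index of the data therefore replaces the usual edge exponent $3/2$. That a thin edge of the weight measure passes to the spectrum above this threshold is known for Jacobi-type weights \cite[Theorem 2.7]{KLP}. What is added here is the identification of the exponent with the tail index.
\end{rmk}

\begin{proof}
See Appendices \ref{app:tails} and \ref{app:edge}.
\end{proof}

\subsection{Beta-copula model}

Following \cite{BBES}, a scale mixture has a \emph{beta-copula} with parameter $\alpha>0$ if $s(\sigma)/3\sim\Beta(\alpha,2\alpha)$. The $R$-transform of the LSD is then ${}_2F_1(1,\alpha+1;3\alpha+1;3qw)$ by \cite[Proposition 3.3]{BBES}. The existence of such models for $\alpha\neq1/2$ is the open problem of \cite[Remark 3.4]{BBES}.

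\begin{proposition}\label{prop:beta}
A scale mixture with a beta-copula of parameter $\alpha$ exists if and only if $\alpha\ge1/2$. For $\alpha=1/2$, $|\xi|$ must be constant. For $\alpha>1/2$, every atomless symmetric law of $\xi$ is possible. If $\xi$ is Gaussian, the law of $\sigma$ is then unique up to scale, and
$$
\P(\sigma>y)\simeq y^{-2\alpha},\qquad \P(1/\sigma>y)\simeq y^{-2\alpha}\qquad(y\to\infty).
$$
\end{proposition}

\begin{rmk}
For Student data, $\sigma^{-2}$ has a gamma law, so $1/\sigma$ has moments of all orders. Hence no Student model has an exact beta-copula. The beta-copula approximations of \cite{BBES} with $\alpha>1/2$ are the exact spectra of a different family of Gaussian scale mixtures.
\end{rmk}

\begin{proof}
See Appendix \ref{app:beta}.
\end{proof}

\section{Latent-Variable Dependence Model}\label{sec:latent}

We now allow any mechanism that makes the coordinates conditionally i.i.d. A \emph{latent-variable model} is given by
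$$
x_{t,n}=H(L_t,\eps_{t,n}),
$$
where $H:\R^m\times\R\to\R$ is measurable, the $L_t$ and $\eps_{t,n}$ are mutually independent copies of $L\in\R^m$ and $\eps\in\R$, and $H(L,\eps)$ has a continuous distribution function $F$. With $g$ defined from $F$ as before, set
$$
\psi(l)=\Var[g(H(l,\eps))],\qquad\mu_\psi=\Law(\psi(L)).
$$
We call the model non-degenerate if $\psi(L)>0$ almost surely. In that case $F^{R_N}\Rightarrow F_{q,\mu_\psi}$ almost surely \cite[Theorem 4.1]{BBES}.

\begin{Th}\label{thm:latent}
The limiting spectral distributions of Spearman matrices of non-degenerate latent-variable models are exactly the laws $F_{q,\mu}$ with $\mu(\{0\})=0$ and
\begin{equation}\label{eq:icx}
\int_u^1Q_\mu(v)\,dv\le1-u^3\qquad\text{for all }u\in[0,1].
\end{equation}
\end{Th}

\begin{rmk}
When $\mu$ has mean one, \eqref{eq:icx} says that $\mu\in\M$. By Remark \ref{rmk:closure}, the latent-variable spectra whose bulk carries the whole trace are therefore exactly the limits of spectra of Gaussian scale mixtures.
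\end{rmk}

\section{Proofs of Theorems \ref{thm:range}, \ref{thm:rigid} and \ref{thm:latent}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:range}}

We first express the Lorenz curve of $\mu_s$ through a contest between three observations (Proposition \ref{prop:contest}). Proposition \ref{prop:necessary} then gives all the restrictions stated in the theorem, and shows that $\mu_*$ is attained by Rademacher $\xi$ and any atomless $\sigma$. Proposition \ref{prop:existence} shows that every other allowed measure is attained. Together with \eqref{eq:direct}, these results prove the theorem.

The following notation is used throughout. Let $U_1,U_2,U_3$ be uniform on $(0,1)$ and let $B_1,B_2,B_3$ be copies of $B=\log|\xi|$, all six being independent. Let $D\in[0,\infty]$ be the diameter of the support of $B$. For a measurable $a:(0,1)\to\R$, set
$$
X_i=a(U_i)+B_i,\qquad i=1,2,3.
$$
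We only consider cases where $X_i$ is atomless, so that there are almost surely no ties. We call $U_i$ the \emph{label} of observation $i$. Let $I_a$ be the index of the largest $X_i$, and let $W_a=U_{I_a}$ be the label of the winner. Define the nondecreasing function
$$
S_a(r)=3\,\P\bigl(r+B_1>\max(X_2,X_3)\bigr),\qquad r\in\R .
$$
By symmetry, for every Borel set $E\subset(0,1)$,
\begin{equation}\label{eq:density}
\P(W_a\in E)=3\,\P(U_1\in E,\ I_a=1)=\int_ES_a(a(u))\,du .
\end{equation}
Every mixture variable has the law of $e^{a(U_1)}$ for a nondecreasing $a$, namely the quantile function of $\log\sigma$. We then write $Q_a$ and $\Lambda_a$ for $Q_{\mu_s}$ and $\Lambda_{\mu_s}$.

\begin{proposition}\label{prop:contest}
Let $a$ be nondecreasing. Then $Q_a=S_a\circ a$ almost everywhere, and
\begin{equation}\label{eq:lorenz}
\Lambda_a(u)=\P(W_a\le u)=u^3+\P\bigl(W_a\le u<\max_iU_i\bigr).
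\end{equation}
For $0<v<v'<1$,
\begin{equation}\label{eq:tight}
\Lambda_a(v)\le v'^3+\P\bigl(\max_iB_i-\min_iB_i\ge a(v')-a(v)\bigr).
\end{equation}
If $B$ is atomless and nondecreasing functions $a_n$ converge to $a$ almost everywhere, then $\Lambda_{a_n}\to\Lambda_a$ pointwise.
\end{proposition}

\begin{proof}
Since $\sigma\xi$ is symmetric and atomless, $|2F(x)-1|=\P(|\sigma\xi|<|x|)$. Therefore $g(x)^2=3\,\P(\max(X_2,X_3)<\log|x|)$, and $s(e^r)=S_a(r)$. The function $S_a\circ a$ is nondecreasing and has law $\mu_s$ under Lebesgue measure, so it equals $Q_a$ almost everywhere. Now \eqref{eq:lorenz} follows from \eqref{eq:density} and $W_a\le\max_iU_i$.

Suppose that $W_a\le v$. Either all labels are at most $v'$, or some observation $i$ with $U_i\le v$ beats some observation $j$ with $U_j>v'$. In the second case $B_i-B_j\ge a(v')-a(v)$. This proves \eqref{eq:tight}. For the last claim, the absence of ties gives $I_{a_n}=I_a$ for all large $n$, almost surely.
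\end{proof}

We also use the following consequence of Jensen's inequality, obtained by conditioning on $B_1$. For every interval $J$,
\begin{equation}\label{eq:jensen}
\P(B_1-B_2\in J,\ B_1-B_3\in J)\ge\P(B_1-B_2\in J)^2 .
\end{equation}

\begin{proposition}\label{prop:necessary}
For every scale mixture, $\mu_s=\mu_*$ if $D=0$, $\mu_s\in\M_1$ if $0<D<\infty$, and $\mu_s\in\M_0$ if $D=\infty$.
\end{proposition}

\begin{proof}
By \eqref{eq:lorenz}, $\mu_s\in\M$. If $D=0$, then $\sigma$ is atomless and $a$ is strictly increasing. Hence $W_a=\max_iU_i$ and $\mu_s=\mu_*$.

Let $D>0$ and let $u$ be a contact point. Suppose that $a(v')-a(v)<D$ for some $v<u<v'$. By \eqref{eq:jensen}, the event
$$
U_1\in(v,u),\qquad U_2,U_3\in(u,v'),\qquad B_1-\max(B_2,B_3)>a(v')-a(v)
$$
has positive probability. On this event $W_a\le u<\max_iU_i$, which contradicts \eqref{eq:lorenz}. Hence
\begin{equation}\label{eq:gap}
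a(u+)-a(u-)\ge D .
\end{equation}
In particular there is no contact point when $D=\infty$.

It remains to prove transversality when $0<D<\infty$. We have $Q_a(u-)\le S_a(a(u-))$ and $Q_a(u+)\ge S_a(a(u+))$. Let $A=\{U_2<u,\ U_3<u\}$, which has probability $u^2$. By \eqref{eq:gap}, up to null sets,
$$
\{a(u-)+B_1>\max(X_2,X_3)\}\ \subset\ A\ \subset\ \{a(u+)+B_1>\max(X_2,X_3)\}.
$$
The event on the left is disjoint from
$$
A\cap\{a(U_2)>a(u-)-D/2,\ B_2-B_1>D/2\}.
$$
The event on the right contains, in addition to $A$, the event
$$
\{U_3<u<U_2,\ a(U_2)<a(u+)+D/2,\ B_1-B_2>D/2\}.
$$
The last two events have positive probability. Hence $S_a(a(u-))<3u^2<S_a(a(u+))$.
\end{proof}

We turn to existence, beginning with finitely many atoms.

\begin{lem}\label{lem:finite}
Let $B$ be atomless and let $\mu\in\M_0$ have finite support. Then $\Lambda_a=\Lambda_\mu$ for some nondecreasing step function $a$.
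\end{lem}

\begin{proof}
Let $Q_\mu$ take the values $y_1<\dots<y_k$ on the consecutive intervals $J_1,\dots,J_k$. Identify $a\in\R^k$ with the function equal to $a_j$ on $J_j$, and define
$$
\Phi(a)=\E\Bigl[\max_i\bigl(a(U_i)+B_i\bigr)-\max_iB_i\Bigr]-\int_0^1a\,Q_\mu .
$$
The quantity in brackets is bounded by $\max_j|a_j|$, so no moment of $B$ is needed. The function $\Phi$ is convex, vanishes at $0$, and is unchanged when a constant is added to $a$, because $\int_0^1Q_\mu=1$. Since there are no ties, dominated convergence and \eqref{eq:density} give
$$
\partial_j\Phi(a)=\P(W_a\in J_j)-|J_j|y_j=|J_j|\bigl(S_a(a_j)-y_j\bigr).
$$
Write $E_c=\{u:a(u)\le c\}$. By dominated convergence and the layer-cake formula,
$$
\lim_{\lambda\to\infty}\frac{\Phi(\lambda a)}{\lambda}
=\E\bigl[\max_ia(U_i)\bigr]-\int_0^1a\,Q_\mu
=\int_\R\Bigl(\int_{E_c}Q_\mu-|E_c|^3\Bigr)dc .
$$
The integrand vanishes when $|E_c|\in\{0,1\}$. Otherwise it is at least $\Lambda_\mu(|E_c|)-|E_c|^3>0$. So the limit is positive for every nonconstant $a$. The closed convex set $\{\Phi\le0,\ \sum_ja_j=0\}$ thus contains $0$ and no ray issued from $0$, and is therefore compact. It follows that $\Phi$ attains its minimum on $\R^k$. At a minimizer, $S_a(a_j)=y_j$ for all $j$. As $S_a$ is nondecreasing, $a_1<\dots<a_k$, and Proposition \ref{prop:contest} gives $\Lambda_a=\Lambda_\mu$.
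\end{proof}

\begin{proposition}\label{prop:existence}
Let $B$ be atomless. Suppose that $\mu\in\M_0$, or that $\mu\in\M_1$ and $D<\infty$. Then $\Lambda_a=\Lambda_\mu$ for some nondecreasing $a:(0,1)\to\R$.
\end{proposition}

\begin{proof}
\emph{Step 1: discretization.} The contact points of $\mu$ are jump points of $Q_\mu$, so there are at most countably many. Choose partitions of $(0,1)$ into finitely many intervals, with mesh tending to $0$, such that each contact point is an endpoint in the $n$-th partition for all large $n$. Let $\overline Q_n$ be obtained by averaging $Q_\mu$ over the cells, and set
$$
Q_n=\Bigl(1-\frac1n\Bigr)\overline Q_n+\frac1n,\qquad\Lambda_n(u)=\int_0^uQ_n .
$$
The primitive of $\overline Q_n$ is a piecewise linear interpolation of the convex function $\Lambda_\mu$, so it lies above $\Lambda_\mu$. Hence $\Lambda_n(1)=1$, $\Lambda_n(u)>u^3$ on $(0,1)$, and $\Lambda_n\to\Lambda_\mu$. Lemma \ref{lem:finite} gives nondecreasing step functions $a_n$ with $\Lambda_{a_n}=\Lambda_n$.

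If $D<\infty$, we shorten to $D$ every jump of $a_n$ that exceeds $D$. A comparison across such a jump is almost surely won by the larger label, both before and after this change, and the other comparisons are unaffected. So $\Lambda_{a_n}$ is unchanged. We also add a constant to obtain $a_n(1/2)=0$.

\emph{Step 2: local bounds.} We claim that for every $u\in(0,1)$ there are $v<u<v'$ with
\begin{equation}\label{eq:local}
\sup_n\bigl(a_n(v')-a_n(v)\bigr)<\infty .
\end{equation}
If $u$ is not a contact point, choose $v<u<v'$ with $\Lambda_\mu(v)>v'^3$. Then \eqref{eq:local} follows from \eqref{eq:tight}, since the probability there tends to $0$ as $a(v')-a(v)\to\infty$.

If $u$ is a contact point, then $D<\infty$, and by transversality we can choose $v<u<v'$ with $Q_\mu(u-)<3v^2$ and $3v'^2<Q_\mu(u+)$. For large $n$ the point $u$ is an endpoint of the partition, and so
$$
S_{a_n}(a_n(u-))=Q_n(u-)<3v^2,\qquad S_{a_n}(a_n(u+))=Q_n(u+)>3v'^2 .
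$$
If $a_n(u-)-a_n(v)>D$, then $a_n(u-)+B_1$ exceeds $X_2$ and $X_3$ whenever $U_2,U_3\le v$. This contradicts the first inequality. If $a_n(v')-a_n(u+)>D$, then $a_n(u+)+B_1$ can exceed $X_2$ and $X_3$ only when $U_2,U_3<v'$. This contradicts the second. The jump at $u$ is at most $D$, so $a_n(v')-a_n(v)\le3D$ for large $n$. This proves \eqref{eq:local}.

\emph{Step 3: passage to the limit.} By \eqref{eq:local} and a finite covering, $(a_n)$ is uniformly bounded on every compact subinterval of $(0,1)$. By Helly's theorem, a subsequence converges pointwise to a finite nondecreasing function $a$. The last claim of Proposition \ref{prop:contest} gives $\Lambda_a=\Lambda_\mu$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}

We compare two volatility laws by running their contests on the same variables $(U_i,B_i)$.

\emph{Condition \eqref{eq:support} is sufficient.} Let $a,b$ be nondecreasing, and set $h=b-a$. If $I_a\ne I_b$, then almost surely
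$$
a(W_a)+B_{I_a}>a(W_b)+B_{I_b},\qquad b(W_b)+B_{I_b}>b(W_a)+B_{I_a}.
$$
Adding these inequalities shows that, almost surely,
\begin{equation}\label{eq:monotone}
h(W_b)\ge h(W_a),\quad\text{with strict inequality if }I_a\ne I_b .
\end{equation}
Suppose that $a$ and $b$ give the same LSD. Then $\Lambda_a=\Lambda_b$, so $W_a$ and $W_b$ have the same law. The nonnegative variable $\arctan h(W_b)-\arctan h(W_a)$ therefore has mean zero. By \eqref{eq:monotone}, $I_a=I_b$ almost surely.

Let $u,v$ be continuity points of both $a$ and $b$, and suppose that $h(u)<h(v)$. Choose a nonempty open interval $J$ whose closure lies in $\bigl(a(v)-a(u),\,b(v)-b(u)\bigr)$. Consider the event
$$
|U_1-u|<\delta,\qquad|U_2-v|<\delta,\qquad|U_3-v|<\delta,\qquad B_1-B_2\in J,\qquad B_1-B_3\in J .
$$
It has positive probability by \eqref{eq:support} and \eqref{eq:jensen}. For small $\delta$ it implies $I_a=1$ and $I_b\ne1$, a contradiction. Hence $h$ is constant outside a countable set. The two volatility laws agree up to scale, and $\mathcal S$ is injective on $\V$.

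\emph{Condition \eqref{eq:support} is necessary.} If it fails, the symmetric variable $B_1-B_2$ gives no mass to some interval $[c,c']$ with $0<c<c'$, nor to its reflection. Take $a=c\,\mathbf 1_{(1/2,1)}$ and $b=c'\,\mathbf 1_{(1/2,1)}$. Almost surely, every pairwise comparison has the same outcome under $a$ and under $b$. So $\Lambda_a=\Lambda_b$, although the two volatility laws are not rescalings of each other.

\emph{The homeomorphism.} Under \eqref{eq:support} we have $D=\infty$, so Theorem \ref{thm:range} identifies the image of $\mathcal S$. Weak convergence in $\V$ is equivalent to almost everywhere convergence of the quantile functions of $\log\sigma$. Thus $\mathcal S$ is continuous by Proposition \ref{prop:contest}.

Conversely, let $a_n$ and $a$ correspond to laws in $\V$, and suppose that $\Lambda_{a_n}\to\Lambda_a$. The limit has no contact point. As in Step 2 above, \eqref{eq:tight} shows that $a_n-a_n(1/2)$ is uniformly bounded on compact subintervals of $(0,1)$. If $a_n(1/2)\to\pm\infty$ along a subsequence, then $\int_0^1e^{a_n}/(1+e^{a_n})$ tends to $1$ or $0$ along it, whereas this integral equals $1/2$. So $a_n(1/2)$ is bounded. By Helly's theorem, every subsequence has a further subsequence converging to a finite nondecreasing $b$. By dominated convergence $b$ corresponds to a law in $\V$, and $\Lambda_b=\Lambda_a$. Injectivity gives $b=a$ almost everywhere. Hence $\mathcal S^{-1}$ is continuous. \qed

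\subsection{Proof of Theorem \ref{thm:latent}}

In a latent-variable model, $Y=g(H(L,\eps))$ is uniform on $[-\sqrt3,\sqrt3]$, so $Y^2$ has law $\mu_*$. Since $\psi(L)\le\E[Y^2\mid L]$, Jensen's inequality gives $\int f\,d\mu_\psi\le\int f\,d\mu_*$ for every nondecreasing convex $f$. By Lemma \ref{lem:strassen}, this is \eqref{eq:icx}.

Conversely, let $\mu$ satisfy \eqref{eq:icx} and $\mu(\{0\})=0$. Lemma \ref{lem:strassen} gives $V\sim\mu$ and $V'\sim\mu_*$ with $\E[V'\mid V]\ge V$. Let $Y=\pm\sqrt{V'}$, with an independent fair sign. Then $Y$ is uniform on $[-\sqrt3,\sqrt3]$, and
$$
\Var(Y\mid V)\ge V>0 .
$$
We now reveal information about $Y$ continuously, until its conditional variance has fallen to exactly $V$. The device is the Gaussian observation process that underlies stochastic localization \cite{Eldan}.

Let $\beta$ be a Brownian motion independent of $(V,Y)$, let $O_r=rY+\beta_r$, and let $\mathcal F_r$ be generated by $V$ and $(O_{r'})_{r'\le r}$. Let $\pi_v$ be the conditional law of $Y$ given $V=v$, and define the probability measures
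$$
\pi_{v,r,o}(dy)\ \propto\ e^{oy-ry^2/2}\,\pi_v(dy).
$$
By the Cameron--Martin and Bayes formulas, $\pi_{V,r,O_r}$ is the conditional law of $Y$ given $\mathcal F_r$. For bounded Borel $f$, the process $\pi_{V,r,O_r}(f)$ is thus a bounded martingale. Its paths are continuous because $Y$ is bounded.

The variance $\gamma_r$ of $\pi_{V,r,O_r}$ is continuous in $r$, and
$$
\gamma_0\ge V,\qquad\E[\gamma_r]\le\E[(Y-O_r/r)^2]=1/r .
$$
Since $V>0$, the stopping time $\tau=\inf\{r\ge0:\gamma_r\le V\}$ is almost surely finite, and $\gamma_\tau=V$. Set $L=(V,\tau,O_\tau)\in\R^3$. By optional stopping, $\E[\pi_L(f)]=\E[f(Y)]$.

Let $\eps$ be uniform on $(0,1)$ and independent of $L$, and let $H(l,\cdot)$ be the quantile function of $\pi_l$. Then $H(L,\eps)$ has the law of $Y$. Its distribution function is continuous, and $g$ is the identity on $[-\sqrt3,\sqrt3]$. Hence $\psi(L)=\gamma_\tau=V$, and $\mu_\psi=\mu$. \qed

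\section{Appendix}

\subsection{Proofs of Corollary \ref{cor:estimator} and Proposition \ref{prop:stability}}\label{app:estimator}

Let $(\pi_j)$ be a dense sequence in $\V$ and let $d_{\rm L}$ be the L\'evy distance. Let $\widehat\pi_T$ be the first of $\pi_1,\dots,\pi_T$ that minimizes $d_{\rm L}(F^{R_N},\mathcal S\pi_j)$. If $\pi\in\V$ is the true law, then
$$
d_{\rm L}(\mathcal S\widehat\pi_T,\mathcal S\pi)\le2\,d_{\rm L}(F^{R_N},\mathcal S\pi)+\min_{j\le T}d_{\rm L}(\mathcal S\pi_j,\mathcal S\pi).
$$
The right-hand side tends to $0$ almost surely, by \eqref{eq:direct} and the continuity of $\mathcal S$. The continuity of $\mathcal S^{-1}$ proves the corollary.

For the proposition, let $a,b$ be the quantile functions of $\log\sigma,\log\sigma'$, and let $h=b-a$, so that $\int_0^1h=0$. Condition on labels with $h(U_1)<h(U_2)$. On the event
$$
B_2\in[0,1],\qquad B_3<-2K,\qquad a(U_2)-a(U_1)<B_1-B_2<b(U_2)-b(U_1),
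$$
we have $I_a=1$ and $I_b=2$. The density of $B$ is positive and continuous on $\R$, hence bounded below on $[-2K,2K+1]$. So this event has conditional probability at least $c_K(h(U_2)-h(U_1))$, with $c_K>0$. By \eqref{eq:density} and \eqref{eq:monotone},
$$
\int_0^1h\,(Q_b-Q_a)=\E[h(W_b)-h(W_a)]\ge c_K\,\E\bigl[(h(U_2)-h(U_1))_+^2\bigr]=c_K\|h\|_2^2 .
$$
The Cauchy--Schwarz inequality gives $\|h\|_2\le c_K^{-1}\|Q_b-Q_a\|_2$. This is the claim, since $\mathcal W_2$ is the $L^2$ distance between quantile functions.

\subsection{Proof of Proposition \ref{prop:tails}}\label{app:tails}

Let $\theta(y)=\P(|\xi|\le y)$. This function is concave, $\theta(y)\le\min(1,y)$, and $\theta(y)/y$ increases to $\sqrt{2/\pi}$ as $y\downarrow0$. Let $M$ be the maximum of two independent copies of $\sigma|\xi|$, and let $G(y)=\E[\theta(y/\sigma)]$ be the distribution function of $\sigma|\xi|$. By the proof of Proposition \ref{prop:contest},
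$$
3-s(y)=3\,\E[\theta(M/y)],\qquad s(y)=3\,\E[G(y|\xi|)^2].
$$
So $s$ is a continuous increasing bijection from $(0,\infty)$ onto $(0,3)$. By monotone convergence,
\begin{equation}\label{eq:limits}
\lim_{y\to\infty}y\,(3-s(y))=3\sqrt{2/\pi}\;\E[M],\qquad
\lim_{y\downarrow0}\frac{s(y)}{y^2}=\frac6\pi\,\E[1/\sigma]^2 .
\end{equation}
Jensen's inequality and $\E|\xi|\le1$ give $\E[\min(1,M/y)]\le2\,\E[\min(1,\sigma/y)]$. The concavity of $G$ gives $G(y|\xi|)\le\max(1,|\xi|)\,G(y)$. Hence
\begin{equation}\label{eq:bounds}
3-s(y)\le6\,\E[\min(1,\sigma/y)],\qquad s(y)\le6\,\E[\min(1,y/\sigma)]^2 .
\end{equation}

(a) If $\int(3-x)^{-1}d\mu_s<\infty$, then $\E[\sigma]<\infty$ by \eqref{eq:bounds} and Lemma \ref{lem:erickson} with $Y=\sigma$. So either side of the first equivalence implies $\E[M]<\infty$. By \eqref{eq:limits}, $(1+y)(3-s(y))$ then lies between two positive constants, and the equivalence follows. In the same way, Lemma \ref{lem:erickson} with $Y=1/\sigma$ shows that either side of the second equivalence implies $\E[1/\sigma]<\infty$. Then $s(y)/\min(1,y^2)$ lies between two positive constants, and the equivalence follows.

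(b) Since $\nu>1$, part (a) shows that each of the conditions on the tail of $\sigma$, of $1/\sigma$, or of $\mu_s$ makes the corresponding limit in \eqref{eq:limits} finite. The equivalences between them now follow from
$$
\P(\sigma>y)=\mu_s((s(y),3]),\qquad\P(1/\sigma>y)=\mu_s([0,s(1/y))).
$$
By \eqref{eq:cumulants}, $q\kappa_k/(3q)^k=\E[(s(\sigma)/3)^k]$, so the equivalence involving $\kappa_k$ is Lemma \ref{lem:rv}(i).

(c) Take $\xi$ independent of $M$. Applying Lemma \ref{lem:rv}(ii) twice, we obtain
$$
1-\frac{s(y)}3=\P\bigl(M/|\xi|>y\bigr)\sim2\,\E[|\xi|^\nu]\,\E[|\xi|^{-\nu}]\,\P(\sigma>y)=\frac{2\,\P(\sigma>y)}{\cos(\pi\nu/2)} .
$$
The last equality is the reflection formula for the Gamma function. Thus $\P(s(\sigma)/3>1-\eps)\sim\frac12\cos(\pi\nu/2)\,\eps$, and Lemma \ref{lem:rv}(i) gives the result.

\subsection{Proof of Corollary \ref{cor:edge}}\label{app:edge}

Proposition \ref{prop:tails}(a) gives $q_c<\infty$. Set $\kappa_0=1$, $w_0=1/(3q)$ and
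$$
C(w)=\sum_{j\ge0}\kappa_jw^j=1+\int\frac{xw}{1-qxw}\,d\mu_s(x).
$$
A direct computation gives $C(w_0)/w_0=\lambda_+$ and $C(w_0)-w_0C'(w_0)=1-q_c/q>0$. Hence $p_j=\kappa_jw_0^j/C(w_0)$ is a probability distribution on the nonnegative integers with mean $\bar p<1$. By Proposition \ref{prop:tails}(b), $p_j\simeq j^{-\nu}$. Let $Y_1,Y_2,\dots$ be independent with this distribution. The moment-cumulant formula in Lagrange form \cite[Lecture 16]{NS} and Lemma \ref{lem:rv}(iii) give
$$
\int x^k\,dF_{q,\mu_s}(x)=\frac{[w^k]\,C(w)^{k+1}}{k+1}
=\frac{C(w_0)\lambda_+^k}{k+1}\,\P(Y_1+\dots+Y_{k+1}=k)\simeq\lambda_+^kk^{-\nu}.
$$
So $\lambda_+$ is the right edge of the support, and Lemma \ref{lem:rv}(i) gives the behavior near it.

\subsection{Proof of Proposition \ref{prop:beta}}\label{app:beta}

Let $\mu_\alpha$ be the law of three times a $\Beta(\alpha,2\alpha)$ variable. It has mean $1$ and second moment $3(\alpha+1)/(3\alpha+1)$. By Lemma \ref{lem:strassen}, every measure in $\M$ has second moment at most $\int x^2d\mu_*=9/5$. This excludes $\alpha<1/2$. For $\alpha=1/2$ we have $\mu_\alpha=\mu_*$, and Theorem \ref{thm:range} applies.

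Let $\alpha>1/2$. The ratio of the densities of $\mu_\alpha$ and $\mu_*$ is proportional to $(x(3-x)^2)^{\alpha-1/2}$. It vanishes at $0$ and $3$, and it is strictly increasing and then strictly decreasing. The difference of the densities therefore has the sign pattern $-,+,-$. So the difference of the distribution functions is negative and then positive, with a single zero in $(0,3)$. Equivalently, $Q_{\mu_\alpha}(u)-3u^2$ is positive and then negative. Its primitive $\Lambda_{\mu_\alpha}(u)-u^3$ vanishes at $0$ and $1$, and is thus positive in between. Hence $\mu_\alpha\in\M_0$. Existence follows from Theorem \ref{thm:range} and uniqueness from Theorem \ref{thm:rigid}. Since $\mu_\alpha((3-\eps,3])\simeq\eps^{2\alpha}$ and $\mu_\alpha([0,\eps))\simeq\eps^\alpha$, the tails follow from Proposition \ref{prop:tails}(b) with $\nu=2\alpha$.

\subsection{Useful Lemmas}

\begin{lem}[{\cite{Strassen}; \cite[Section 4.A]{SS}}]\label{lem:strassen}
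For compactly supported probability measures $\mu,\mu'$ on $\R$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\int_u^1Q_\mu\le\int_u^1Q_{\mu'}$ for all $u\in[0,1]$;
\item[(ii)] $\int f\,d\mu\le\int f\,d\mu'$ for all nondecreasing convex $f$;
\item[(iii)] there are $V\sim\mu$ and $V'\sim\mu'$ with $\E[V'\mid V]\ge V$.
\end{enumerate}
\end{lem}

The three parts of the next lemma are Karamata's Tauberian theorem \cite[Section 1.7]{BGT}, Breiman's lemma \cite{Breiman}, and a local large deviation theorem \cite{Doney,DDS}.

\begin{lem}\label{lem:rv}
Let $c,\nu>0$.
\begin{enumerate}
\item[(i)] If $Y\in[0,1]$, then $\P(Y>1-\eps)\sim c\,\eps^\nu$ as $\eps\downarrow0$ if and only if $\E[Y^k]\sim c\,\Gamma(\nu+1)k^{-\nu}$ as $k\to\infty$.
\item[(ii)] If $Y,Y'>0$ are independent, $\P(Y>y)\sim cy^{-\nu}$, and $Y'$ has a finite moment of some order larger than $\nu$, then $\P(YY'>y)\sim\E[Y'^\nu]\,\P(Y>y)$.
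\item[(iii)] Let $Y_1,Y_2,\dots$ be i.i.d.\ nonnegative integer variables with mean $\bar p$ and $\P(Y_1=j)\sim cj^{-\nu}$, where $\nu>2$. For each $\delta>0$, as $n\to\infty$ and uniformly in integers $k\ge(\bar p+\delta)n$,
$$
\P(Y_1+\dots+Y_n=k)\sim cn\,(k-n\bar p)^{-\nu}.
$$
\end{enumerate}
\end{lem}

The last lemma is a known fact about the truncated-mean integrals of \cite{Erickson}. We include a short proof.

\begin{lem}\label{lem:erickson}
Let $Y>0$ and $\ell(y)=\E[\min(1,Y/y)]$. If $\E[1/\ell(Y)]<\infty$, then $\E[Y]<\infty$.
\end{lem}

\begin{proof}
The function $\ell(y)$ is nonincreasing and $y\ell(y)$ is nondecreasing. Considering $Y\ge y$ and $Y<y$ separately, we obtain
$$
\frac{\min(1,Y/y)}{\ell(y)}\le\frac1{\ell(Y)} .
$$
The left-hand side has mean one. If $\E[Y]=\infty$, then $y\ell(y)\to\infty$, so the left-hand side tends to $0$ almost surely as $y\to\infty$. This contradicts dominated convergence.
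\end{proof}

\end{document}
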